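# Extrapolating Exchangeable Patterns: The Limit Is of Order n log n

Claude

*Autonomous unpublished manuscript*

**Abstract**—Patterns in information theory and exchangeable random partitions in statistics both describe data from an alphabet of unknown size. Santhanam and Madiman related the two notions to each other and to graph limits, using samples of every length. In this note we ask how much is fixed by a single length. If two exchangeable random partitions of $\mathbb N$ have the same law on $n$ points, then their laws on $N\ge n$ points are within $3\exp(-ne^{-CN/n})$ in total variation, where $C$ is an absolute constant. Nothing is assumed about the alphabet or the priors. An example matches the form of this bound, and its distance tends to one at $N=(1+o(1))n\log n$. The threshold is therefore of order $n\log n$; we do not determine its constant. In contrast, two general exchangeable random graphs can agree on $n$ vertices and be nearly singular on $n+O(\log^2 n)$ vertices.

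## I. INTRODUCTION

In species sampling, population genetics and language modeling, a model is often specified or checked at one sample size and then used at a larger one. When the alphabet is unknown, such a model usually describes only which observations coincide. Statisticians call this information a random partition [1], and information theorists call it a pattern [2].

Santhanam and Madiman [3] pointed out that patterns of i.i.d. processes are Kingman's paintbox processes. Exchangeable random partitions are therefore the same objects as mixture codes for patterns. They also represented patterns as exchangeable random graphs. In these correspondences, a prior is identified by the pattern probabilities of *all* lengths. Our goal is to find how far the probabilities of one length control those of greater lengths.

For exchangeable sequences they give no control at all, as Shamir's secret sharing scheme [4] shows.

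*Observation 1:* Two exchangeable sequences over a large finite alphabet can have the same law at length $n$ and nearly singular laws at length $n+1$.

Indeed, emit the pairs $(x_t,h(x_t))$, where the $x_t$ are i.i.d. uniform in a large finite field. In one model, $h$ is a uniformly random polynomial of degree less than $n$. In the other, it is a uniformly random function.

In Section III, we show that patterns behave differently, although their alphabet is just as unrestricted. Agreement at length $n$ forces approximate agreement up to length $cn\log n$. An example shows that only the constant $c$ can be improved.

In Section IV, we turn to graph limits. The expectation of any bounded statistic of a length-$N$ pattern is uniformly approximated by a linear combination of densities of graphs on $O(N/\log N)$ vertices, and this order is optimal. We then show that the logarithmic gain is absent for general exchangeable random graphs.

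Section II fixes notation and describes the related work.

## II. PRELIMINARIES

Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line. We write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$.

### A. The Good–Toulmin approach

Good and Toulmin [5] used $n$ samples to predict the number of distinct symbols in a longer sample. Such prediction is possible up to lengths of order $n\log n$ [6], [7], and no further [6]. These results concern one statistic, estimated from noisy data. Our question concerns all statistics at once, given the law at length $n$. The order of the answer is the same, but our result is not derived from theirs.

### B. The universal compression approach

The *pattern* of a sequence records which positions hold equal symbols [2]. The set $\Psi^k$ of length-$k$ patterns is thus the set of partitions of $[k]$. The *profile* of a pattern is $\varphi=(\varphi_1,\varphi_2,\dots)$, where $\varphi_j$ counts the symbols that appear $j$ times.

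Profiles of length $k$ are integer partitions of $k$, so there are at most $e^{3\sqrt k}$ of them [8, Thm. 14.5]. As in [2] and [9], we use this count to pass from single profiles to arbitrary events.

### C. The statistical approach

A random partition of $\mathbb N$ is *exchangeable* if finite permutations preserve its law. For two such laws $P$ and $Q$, let
$$d_k=\tfrac12\sum_{\psi\in\Psi^k}|P(\psi)-Q(\psi)|.$$
This distance is nondecreasing in $k$. Patterns with the same profile are equally likely, so $d_k$ is also the distance between the two laws of the profile.

For a single source $p$, the pattern law at length $n$ carries the same information as the first $n$ power sums of $p$. These do not in general determine $p$; see, for instance, [10]. Matching power sums is a standard way to make two sources hard to distinguish when their probabilities are small [11], [12]. An analogous theorem holds for sums of independent indicators [13]. Here the sources are arbitrary, and only their averages under two priors are assumed to match.

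### D. The computer science approach

Equality of small marginals is called *bounded indistinguishability*, and it is dual to polynomial approximation [14]. The closest earlier result we know is due to Bogdanov, Mande, Thaler and Williamson [15]. It implies that exchangeable *binary* sequences agreeing at length $n$ are within $O(N^{3/2})e^{-\Omega(n^2/N)}$ at length $N$. We know of no earlier bound of this kind that covers all exchangeable partitions.

Our example uses parity secret sharing. Parity also underlies the surjectivity lower bound of Beame and Machmouchi [16]. In the upper bound, we expand each factor of a product and control the total cost of the terms, an idea taken from Sherstov's robust polynomials [17]. Bounding a generating function by the three-lines or three-circles theorem is a technique used, for example, in [18].

We also use a classical fact about entire functions [19, Ch. 6]. If $f$ is bounded on $\mathbb R$ and its Fourier transform is supported in $[-r,r]$, then $f$ extends to an entire function with
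$$|f(z)|\le \|f\|\,e^{r|z|},\tag{1}$$
where $\|\cdot\|$ is the supremum norm on $\mathbb R$.

## III. EXTRAPOLATION AND EXCHANGEABLE RANDOM PARTITIONS

The upper bound needs only approximate agreement at length $n$.

**Theorem 1:** There is an absolute constant $C$ with the following property. If two exchangeable random partitions of $\mathbb N$ satisfy $d_n\le e^{-n}$, then for every $N\ge n$,
$$d_N\le 3\exp\!\big(-n\,e^{-CN/n}\big).$$

**Theorem 2:** Let $n\ge1$ and $k=n+1$. There are two mixtures of i.i.d. sources on $n+2$ symbols whose patterns satisfy $d_n=0$ and, for every $N>n$,
$$d_N\ge(1-2^{-n})\max\Big\{1-ke^{-N/k},\ \exp\!\big(-4k\,e^{-N/(6k)}\big)\Big\}.$$

Consider the largest value of $d_N$ compatible with $d_n=0$. By Theorem 1, it is at most $3e^{-\sqrt n}$ when $n\le N\le n\log n/(2C)$. By Theorem 2, it tends to one when $N/n-\log n\to\infty$.

### A. The example

*Proof of Theorem 2:* Let $S$ be a uniformly random subset of $[k]$, of even size under $P$ and of odd size under $Q$. Independently, let $Y_1,Y_2,\dots$ be i.i.d. uniform on $[k]$. Put $X_t=Y_t$ if $Y_t\in S$, and $X_t=0$ otherwise.

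Under either law, any $n$ of the $k$ membership indicators of $S$ are independent fair bits. Hence, given $Y_1,\dots,Y_N$, the two laws of $X_1,\dots,X_N$ coincide unless every element of $[k]$ has been drawn. In particular, $d_n=0$.

If every element has been drawn, the number of distinct symbols is $|S|+1$ unless $S=[k]$. That exception has probability $2^{-n}$ under one law and zero under the other. Let $\mathcal O$ be the event that the number of distinct symbols is odd, and let $\alpha$ be the probability that $N$ draws cover $[k]$. Then
$$P(\mathcal O)-Q(\mathcal O)=(1-2^{-n})\alpha.\tag{2}$$

The union bound gives $\alpha\ge1-ke^{-N/k}$. Now put $x=e^{-N/(6k)}$. If $x\ge1/4$, then $\alpha\ge k!/k^k\ge e^{-k}\ge e^{-4kx}$.

If $x<1/4$, compare with a Poisson number of draws of mean $N/2$. These cover $[k]$ with probability $(1-x^3)^k$, and their number exceeds $N$ with probability at most $e^{-N/6}=x^k$. Therefore
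$$\alpha\ge(1-x^3)^k-x^k\ge(1-x^3-x)^k\ge(1-2x)^k\ge e^{-4kx}.\qquad\blacksquare$$

### B. A generating function

The rest of this section proves Theorem 1. We first reduce to finite mixtures, as in [20].

Restrict the random partition to $[R]$, and draw indices from $[R]$ with replacement. The resulting pattern comes from a finite mixture of finitely supported i.i.d. sources. The first $k$ indices are distinct with probability at least $1-k^2/R$, and on that event the pattern has its original law.

Letting $R\to\infty$, it suffices to treat two such finite mixtures under the hypothesis $d_n\le2e^{-n}$. By monotonicity, and since $d_k\le1$,
$$d_k\le 2e^{k-n}\qquad\text{for all }k\ge0.\tag{3}$$
Let $\sigma$ be the difference of the two priors. Its total variation norm is at most 2.

Let $(c_j)$ be a complex sequence of at most exponential growth with $c_0=1$. The multinomial theorem gives
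$$\prod_i\sum_{j\ge0}c_j\frac{(xp_i)^j}{j!}=\sum_{k\ge0}\frac{x^k}{k!}\,\mathbb E_{p,k}\prod_{j\ge1}c_j^{\varphi_j},\tag{4}$$
where $\mathbb E_{p,k}$ refers to $k$ samples from $p$.

Fix integers $K\ge1$ and $L\ge800$, to be chosen later, and put $T=KL$. For a bounded complex sequence $a=(a_j)_{j\ge0}$, define
$$g_a(\lambda)=\sum_{j\ge0}a_j\pi_j(\lambda),\qquad M(a)=\int\prod_i g_a(Tp_i)\,d\sigma(p).$$
Call $a$ *admissible* if $a_0=1$ and $|a_j|\le1$ for all $j$. In that case $|M(a)|\le2$.

By (4), $M(1,a_1,\dots,a_T,0,0,\dots)$ is an absolutely convergent power series on the closed unit polydisc. For a profile $\varphi$ of length $T$, the coefficient of $\prod_j a_j^{\varphi_j}$ is $\pi_T(T)(P(\varphi)-Q(\varphi))$. Cauchy's estimate, the count of profiles and the bound $\pi_T(T)\ge1/(e\sqrt T)$ give
$$d_T\le e^{4\sqrt T}\sup_{a\text{ admissible}}|M(a)|.\tag{5}$$

We bound $M$ first on sequences that vary slowly, and then reach all other admissible sequences by analytic continuation.

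### C. Slowly varying sequences

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-3/4,3/4]$, with $\sum_{m\in\mathbb Z}\chi(y-m)=1$. The *smoothing* of an admissible sequence $a$ is the sequence
$$u_j=U\big(\sqrt{j/L}\big),\qquad U(y)=\sum_{m\ge0}a_{Lm^2}\,\chi(y-m)\quad(y\ge0).$$
It is admissible. Moreover, $U=1$ on $[0,1/4]$, and the first five derivatives of $U$ are bounded by absolute constants.

Call an admissible sequence $b$ *slow* if $\sup_j|b_j-u_j|\le L^{-4}$ for some smoothing $u$. Put $\delta=L^{-2}$.

**Lemma 1:** There is an absolute constant $A\ge1$ such that the following holds. For every slow $b$ there is a function $G(\mu,s)$, defined for $\mu\ge0$ and $|s|\le e^\delta$, continuous in $s$ and analytic for $|s|<e^\delta$, with these properties:

1. $G(\mu,1)=g_b(L\mu)$.
2. $|G(\mu,s)|\le\exp(A\mu|1-s|^2)$.
3. For $|s|\le1/e$, we have $G(\mu,s)=\sum_jc_j(s)\mu^j/j!$, where $c_0(s)=1$ and $|c_j(s)|\le A^j$.

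*Proof:* Write $g_b(Ly^2)=1+y^2f(y)$, where
$$f(y)=\sum_{k\ge0}\pi_k(Ly^2)\,\frac{L(b_{k+1}-1)}{k+1}.$$
The function $f$ is even and entire. For complex $z$,
$$\sum_k|\pi_k(Lz^2)|=e^{2L(\operatorname{Im}z)^2},\qquad\text{so}\qquad |f(z)|\le2Le^{2L(\operatorname{Im}z)^2}.\tag{6}$$

*Step 1: $\|f\|\le C$ and $\|f^{(5)}\|\le C$.* Let $F(\mu)=(U(\sqrt\mu)-1)/\mu$. This function vanishes for $\mu\le1/16$, and $|F^{(i)}(\mu)|\le C(1+\mu)^{-i/2}$ for $0\le i\le5$. The coefficient of $\pi_k$ in $f$ equals $F((k+1)/L)+\eta_k$, where $|\eta_k|\le L^{-3}$.

By (6), the contribution of the $\eta_k$ is at most $e^2L^{-3}$ on the strip $|\operatorname{Im}z|\le L^{-1/2}$. By Cauchy's estimate, its fifth derivative on $\mathbb R$ is at most $CL^{-3+5/2}\le C$.

The remaining contribution is $h(y^2)$, where $h(\mu)=\mathbb E\,F((X+1)/L)$ and $X$ is Poisson with mean $L\mu$. Differentiating $i$ times in $\mu$ replaces the sequence $F((k+1)/L)$ by $L^i$ times its $i$th forward difference. Since $\Pr(X<L\mu/2)\le e^{-L\mu/8}$,
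$$|h^{(i)}(\mu)|\le C\,\mathbb E(1+X/L)^{-i/2}\le C(1+\mu)^{-i/2}\qquad(0\le i\le5).$$
The fifth derivative of $h(y^2)$ is $32y^5h^{(5)}(y^2)+160y^3h^{(4)}(y^2)+120yh^{(3)}(y^2)$, which is therefore bounded.

*Step 2: decomposition by frequency.* Fix an even Schwartz function $\theta$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Write $\theta_r(y)=r\theta(ry)$. Put $\kappa=\theta-\theta_{1/2}$ and $\kappa_r(y)=r\kappa(ry)$. Define
$$f_1=f*\theta,\qquad f_r=f*\kappa_r\quad(r=2,4,8,\dots).$$
Then $f=\sum_rf_r$, where $r$ runs over $1,2,4,\dots$. Each $f_r$ is even and satisfies (1).

The transform of $\kappa$ is supported in $1/4\le|\xi|\le1$, so $\kappa$ is the fifth derivative of a Schwartz function. Step 1 therefore gives
$$\|f_r\|\le Cr^{-5}.\tag{7}$$

For large $r$ we need a second bound. Split $\kappa=\kappa^++\kappa^-$ into positive and negative frequencies. Two integrations by parts give, for $\tau\ge0$,
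$$|\kappa^\pm(x\pm i\tau)|\le \frac{Ce^{-\tau/5}}{1+x^2}.$$
In the integrals $\int f(y-w)\,r\kappa^\pm(rw)\,dw$, move the contour to $\operatorname{Im}w=\pm\tau$. By (6), each integral is at most $CLe^{2L\tau^2-r\tau/5}$ in modulus. Taking $\tau=r/(20L)$ yields
$$\|f_r\|\le CLe^{-r^2/(200L)}\qquad(r\ge2).\tag{8}$$

We claim that, for an absolute constant $A_0$,
$$\sum_r r^4e^{2\delta r^2}\|f_r\|\le A_0.\tag{9}$$
For $r\le L$, the summand is at most $C/r$ by (7). For $r>L$, it is at most $Cr^5e^{-r/400}$ by (8) and $L\ge800$. Both bounds are summable over powers of two.

*Step 3: the function $G$.* Set
$$G(\mu,s)=1+\mu\sum_r f_r(\sqrt\mu)\,\big(2s^{r^2}-s^{2r^2}\big).$$
By (9), the series converges uniformly for $|s|\le e^\delta$. Property 1 is immediate.

We have $2w-w^2=1-(1-w)^2$ and $|1-s^{r^2}|\le r^2e^{\delta r^2}|1-s|$. Hence (9) gives
$$|G(\mu,s)-g_b(L\mu)|\le A_0\mu|1-s|^2.$$
Since $|g_b(L\mu)|\le1$, property 2 holds for any $A\ge A_0$.

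Finally, let $|s|\le1/e$. Each $f_r(\sqrt\mu)$ is entire in $\mu$, because $f_r$ is even. By (1), its modulus is at most $\|f_r\|e^{r^2+|\mu|/4}$. So $G(\cdot,s)$ extends to an entire function with $G(0,s)=1$ and
$$|G(\mu,s)|\le1+3A_0|\mu|e^{|\mu|/4}\le e^{(3A_0+1)|\mu|}.$$
Cauchy's estimate on the circle $|\mu|=j/(3A_0+1)$ gives property 3 with $A=e(3A_0+1)$. $\blacksquare$

From now on, assume $n\ge24A$ and take $K=\lfloor n/(12A)\rfloor$. The next lemma is the only place where closeness at length $n$ is used.

**Lemma 2:** Every slow $b$ satisfies $|M(b)|\le4e^{-n/(4L^2)}$.

*Proof:* Consider
$$J(s)=e^{2AK(s-1)}\int\prod_iG(Kp_i,s)\,d\sigma(p),$$
so that $J(1)=M(b)$.

On the circle $|s|=e^\delta$, use property 2 and the identity $|1-s|^2+2\operatorname{Re}(s-1)=|s|^2-1$. They give
$$|J(s)|\le2e^{AK(e^{2\delta}-1)}\le2e^{3AK\delta}.$$
On the circle $|s|=1/e$, the prefactor has modulus at most 1. Property 3, together with (3) and (4), gives
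$$|J(s)|\le\sum_k\frac{(AK)^k}{k!}\,2d_k\le4e^{eAK-n}.$$
By Hadamard's three-circles theorem,
$$\log\frac{|J(1)|}{4}\le\frac{\delta}{1+\delta}\,(eAK-n+3AK)\le-\frac{\delta n}{4}.\qquad\blacksquare$$

### D. Arbitrary sequences

Where an admissible sequence differs from its smoothing, cancellation pushes $|g_a|$ below 1. This slack allows the sequence to leave the unit polydisc at a cost that is of smaller order than the displacement.

**Lemma 3:** There are absolute constants $\gamma>0$ and $C_1$ such that the following holds. Let $a$ be admissible with smoothing $u$, and let $0<\rho\le1$. If $|b_j-a_j|\le2\rho|a_j-u_j|$ for all $j$, then
$$|g_b(\lambda)|\le\exp\big(\lambda\,e^{C_1L}\rho^{1+\gamma}\big)\qquad(\lambda\ge0).$$

*Proof:* We may take $\lambda>0$. Put
$$\varepsilon_j=|a_j-u_j|,\qquad w_j=\frac{\pi_j(\lambda)}{\lambda},\qquad v=\frac{1-|g_a(\lambda)|^2}{\lambda}.$$
Then $\varepsilon_0=0$, $\varepsilon_j\le2$ and $\sum_{j\ge1}jw_j=1$.

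Call $\ell=Lm^2$ an *anchor* of $j$ if $m\ge0$ is an integer with $|m-\sqrt{j/L}|\le3/4$. We claim that there is an absolute constant $D\ge3$ such that, for every $j\ge1$ and every anchor $\ell$ of $j$,
$$\pi_\ell(\lambda)\ge e^{-CL}w_j^{D-1}.\tag{10}$$
Write $k=j-1$, so that $w_j=\pi_k(\lambda)/j\le1$.

If $\ell=0$, then $j\le L$ and $w_j\le2^Le^{-\lambda/2}$. Thus $\pi_0(\lambda)\ge4^{-L}w_j^2$, as required.

If $\ell>0$, then $j\ge L/16$. It follows that $k\ge L/32$, $\ell\le16j$ and $|\ell-k|\le C\sqrt{Lk}$. Put $I(t)=t\log(t/\lambda)-t+\lambda$ and $x=\log(k/\lambda)$. Then
$$I(k)=k(x-1+e^{-x})\ge\frac ke\min(x^2,|x|)$$
and
$$I(\ell)=\Big(\ell\log\frac\ell k-\ell+k\Big)+I(k)+(\ell-k)x.$$
The first term is at most $(\ell-k)^2/k\le CL$. The last is at most $C(L+kx^2)$ if $|x|\le1$, and at most $Ck|x|$ otherwise. Hence $I(\ell)\le C(L+I(k))$. Stirling's bounds give $\pi_\ell(\lambda)\ge e^{-I(\ell)}/(e\sqrt\ell)$ and $w_j\le e^{-I(k)}/j$, and (10) follows.

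Next, since $|a_j|\le1$, the variance identity gives
$$\lambda v\ge\sum_{j<\ell}\pi_j(\lambda)\pi_\ell(\lambda)|a_j-a_\ell|^2,$$
where the sum is over all pairs of indices. Each $u_j$ is a convex combination of the values of $a$ at the anchors of $j$. So some anchor $\ell$ has $|a_j-a_\ell|\ge\varepsilon_j$, and (10) yields $v\ge e^{-CL}w_j^D\varepsilon_j^2$. Consequently, for $j\ge1$,
$$w_j\varepsilon_j\le2\min\big\{w_j,\ (e^{CL}v)^{1/D}\big\}\le2w_j^{2/3}(e^{CL}v)^\gamma,\qquad\gamma=\frac1{3D}.$$
By Hölder's inequality,
$$\sum_{j\ge1}w_j^{2/3}\le\Big(\sum_{j\ge1} jw_j\Big)^{2/3}\Big(\sum_{j\ge1} j^{-2}\Big)^{1/3}<2.$$
Therefore $\sum_j\pi_j(\lambda)\varepsilon_j\le\lambda e^{CL}v^\gamma$. Since $|g_a(\lambda)|\le1-\lambda v/2$, we obtain
$$|g_b(\lambda)|\le1+\lambda\big(2\rho e^{CL}v^\gamma-v/2\big).$$
The bracket is positive only if $v^{1-\gamma}<4\rho e^{CL}$. In that case $v^\gamma\le4e^{CL}\rho^\gamma$, because $\gamma\le\gamma/(1-\gamma)\le1$. So the bracket never exceeds $8e^{2CL}\rho^{1+\gamma}$. $\blacksquare$

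**Lemma 4:** Every admissible $a$ satisfies $|M(a)|\le4\exp(-ne^{-CL})$.

*Proof:* Let $u$ be the smoothing of $a$. Choose $\omega_j$ of modulus 1 so that $\omega_j(1-\bar a_ju_j)$ is real and nonnegative, taking $\omega_j=1$ if $\bar a_ju_j=1$. Then $\operatorname{Re}\omega_j\ge0$. Define
$$b_j(z)=\frac{a_j+\omega_jzu_j}{1+\omega_jz},\qquad H(z)=\tfrac14M(b(z)).$$
The denominators vanish only on the closed left half of the unit circle. Hence the $b_j$ are analytic on $\{\operatorname{Re}z>0\}\cup\{|z|<1\}$, and are locally bounded there uniformly in $j$. So $H$ is analytic on this domain. Also $b_0(z)=1$ and $H(0)=M(a)/4$.

For $\operatorname{Re}z>0$,
$$|1+\omega_jz|^2-|a_j+\omega_jzu_j|^2=(1-|a_j|^2)+|z|^2(1-|u_j|^2)+2|1-\bar a_ju_j|\operatorname{Re}z\ge0.$$
Thus $b(z)$ is admissible and $|H(z)|\le1$ in the right half-plane.

Put $\Lambda=3L^4$ and $B=n/(4L^2)$. If $\operatorname{Re}z>0$ and $|z|=\Lambda$, then
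$$|b_j(z)-u_j|=\frac{|a_j-u_j|}{|1+\omega_jz|}\le L^{-4}.$$
So $b(z)$ is slow, and Lemma 2 gives $|H(z)|\le e^{-B}$. The maximum principle, applied to $H(z)e^{Bz/\Lambda}$ on the half-disc, now yields
$$\log|H(z)|\le-\frac{B\operatorname{Re}z}{\Lambda}\qquad(\operatorname{Re}z>0,\ |z|<\Lambda).\tag{11}$$

On a circle $|z|=\rho\le1/2$ we have $|b_j(z)-a_j|\le2\rho|a_j-u_j|$. By Lemma 3,
$$\log|H(z)|\le Te^{C_1L}\rho^{1+\gamma}\qquad(|z|=\rho).\tag{12}$$

Average the subharmonic function $\log|H|$ over this circle, using (11) on the right half and (12) on the left half. Since $T\le nL$,
$$\log|H(0)|\le-\frac{n\rho}{12\pi L^6}+\frac{nL}{2}\,e^{C_1L}\rho^{1+\gamma}.$$
Take $\rho=e^{-C_2L}$, with the absolute constant $C_2$ so large that $Le^{C_1L}\rho^\gamma\le1/(40L^6)$. Then
$$\log|H(0)|\le-\frac{n\rho}{80L^6}\le-ne^{-CL}.\qquad\blacksquare$$

*Proof of Theorem 1:* For $n\ge24A$, take $L=\max\{800,\lceil N/K\rceil\}$. Then $L\le CN/n$ and $N\le T\le CN$. By (5) and Lemma 4, there is an absolute constant $C_3$ with
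$$d_N\le d_T\le\exp\big(C_3\sqrt N-ne^{-C_3N/n}\big).$$

Suppose that $n$ exceeds a sufficiently large absolute constant and that $N\le n\log n/(4C_3)$. Then $ne^{-C_3N/n}\ge n^{3/4}\ge2C_3\sqrt N$, and so
$$d_N\le\exp\big(-ne^{-(C_3+1)N/n}\big).$$
In all remaining cases, a large enough $C$ makes $ne^{-CN/n}\le1$. The asserted bound then exceeds 1 and holds trivially. $\blacksquare$

For mixture codes, Theorem 1 says that the choice of prior has almost no effect before length $cn\log n$ once the probabilities at length $n$ are fixed. For instance, every exchangeable partition of $\mathbb N$ that obeys the Ewens sampling formula on $n$ points remains close to it, in total variation, up to that length. The best value of $c$ remains open.

## IV. EXTRAPOLATION AND GRAPH LIMITS

### A. Graphs that represent patterns

Following [3], represent a pattern by the graph that joins two positions when they hold the same symbol. The probabilities of length-$n$ patterns become the induced densities of $n$-vertex graphs in the associated graph limit [21]. Theorems 1 and 2 then have the following dual form.

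**Corollary 1:** There is an absolute constant $C'$ such that the following holds for large $N$ and $n=\lceil C'N/\log N\rceil$. For every $f:\Psi^N\to[-1,1]$ there is $\hat f:\Psi^n\to\mathbb R$ such that
$$|\mathbb E_P\hat f-\mathbb E_Pf|\le e^{-\sqrt N}$$
for every exchangeable partition law $P$ on $\mathbb N$, and in particular for every i.i.d. source.

Conversely, let $f=\pm1$ according to the parity of the number of distinct symbols. Then every function of a pattern of length at most $N/\log N$ has bias at least $1-o(1)$ for some i.i.d. source.

*Proof:* Let $C$ be the constant of Theorem 1, and take $C'=4C$. For large $N$, the bound of that theorem is at most $\epsilon=e^{-\sqrt N}$.

The restrictions of exchangeable laws to $[N]$ form a compact convex set. By the minimax theorem,
$$\min_{|\hat f|\le e^n}\ \max_{P,Q}\ (\mathbb E_P-\mathbb E_Q)(f-\hat f)\le\max_{P,Q}\,(2d_N-2e^nd_n)\le2\epsilon.$$
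The last inequality follows from Theorem 1 if $d_n\le e^{-n}$, and from $d_N\le1$ otherwise. For a minimizing $\hat f$, all the values $\mathbb E_P(f-\hat f)$ therefore lie in an interval of length $2\epsilon$. Adding a constant to $\hat f$ centers this interval at zero.

For the converse, use the pair of Theorem 2 with $n=\lfloor N/\log N\rfloor$. By (2), the two expectations of $f$ differ by $2-o(1)$, while those of any $\hat f$ are equal. One of the mixtures, and hence one of its components, has bias at least $1-o(1)$. $\blacksquare$

The corollary controls only the bias of $\hat f$. Its variance may be very large.

### B. General exchangeable random graphs

Theorem 1 does not follow from exchangeability of the graph alone. The construction of Observation 1 can be placed inside a graph by adding a few vertices that reveal the symbols.

**Theorem 3:** For every large $n$, there are two exchangeable random graphs on $\mathbb N$ that have the same law on $n$ vertices, and whose laws on $n+O(\log^2n)$ vertices are at total variation distance $1-o(1)$.

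*Proof:* Let $\ell=\lceil3\log_2n\rceil$. Let $\mathbb F$ be the field with $2^\ell$ elements, and identify $\mathbb F^2$ with $\{0,1\}^{2\ell}$. Under $P$, let $h:\mathbb F\to\mathbb F$ be a uniformly random polynomial of degree less than $n$. Under $Q$, let it be a uniformly random function.

Given $h$, assign roles to the vertices independently. For each $i\in[2\ell]$, a vertex is a *reader* of type $i$ with probability $\ell/n$. Otherwise it is a *data vertex* with label $(x,h(x))$, where $x$ is uniform in $\mathbb F$. The readers form a clique, and the data vertices form an independent set. A reader of type $i$ is adjacent to a data vertex exactly when bit $i$ of the label is 1.

Both graphs are exchangeable. They agree on $n$ vertices, because any $n$ values of $h$ are independent and uniform under both laws.

Take $N=n+4\ell^2$ and work under $Q$. With probability $1-o(1)$, every reader type occurs and the number $m$ of data vertices is at least $n+\ell^2$. Since $N^2/2^\ell\to0$, we may replace the labels by independent uniform bit strings at a cost of $o(1)$ in total variation. Then, with probability $1-o(1)$:

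- no label consists entirely of ones;
- the $2\ell$ columns of the array of labels are distinct;
- each column contains at least two ones.

On these events, the graph splits into a clique and an independent set in only one way. Indeed, the clique of any such splitting contains at most one data vertex. Every reader has two data neighbors, so it cannot lie in the independent set. The clique thus contains all the readers, and no data vertex is adjacent to all of them.

Suppose this graph has positive probability under $P$. Any representation under $P$ must have the same readers. They have $2\ell$ distinct neighborhoods among the data vertices, so their types agree with the true ones up to a permutation of $[2\ell]$. After that permutation of the bits, all $m$ labels lie on the graph of a polynomial of degree less than $n$.

For independent uniform labels, the probability of this event is at most
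$$(2\ell)!\;2^{\ell n}\,2^{-\ell m}\le(2\ell)!\;2^{-\ell^3}=o(1).$$
Hence the support of $P$ on $N$ vertices has probability $o(1)$ under $Q$. $\blacksquare$
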